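## ON DIRECTIONAL DERIVATIVES OF METRIC PROJECTIONS AT BOUNDARY POINTS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We study the metric projection onto an arbitrary closed set $S\subset\mathbf R^n$ at a point of $S$. For the Euclidean norm, the directional derivatives of the set-valued projection are shown to be precisely the positively homogeneous selections, of the first Baire class, of projections onto closed cones. This description fails for some smooth strictly convex norms on $\mathbf R^3$. For every strictly convex norm, each closed cone approximates some set whose projection is directionally differentiable. For such norms, moreover, existence of the approximating cone is equivalent to directional differentiability at all points of $S$ outside countably many Lipschitz surfaces of codimension two.

*Key words and phrases.* Metric projection, directional derivative, approximating cone, first Baire class, Lipschitz surface.

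**1. Introduction.** Let $S$ be a nonempty closed subset of $\mathbf R^n$, equipped with a norm $\|\cdot\|$. Write $\delta(x)=d(x,S)$ for the distance from $x$ to $S$, and
$$\Omega x=\{s\in S:\|x-s\|=\delta(x)\}$$
for the set-valued metric projection. A selection of $\Omega$ is denoted by $P_S$. Cones are nonempty but need not be convex, and $\Pi$ stands for the set-valued metric projection onto a closed cone $\mathcal C$. The Euclidean norm is written $|\cdot|$.

For convex $S$ and a strictly convex norm, directional differentiability of $P_S$ at points of $S$ is classical [5, 12, 18]. Later work treats moving sets [15], convex sets in Banach spaces [9], and points outside a convex set [11, 16], where differentiability can fail [8]. For arbitrary closed sets the basic result is due to Shapiro [14]. He showed that an approximating cone $\mathcal C$ must exist if $P_S$ is directionally differentiable at a point of $S$. He also showed that its existence suffices in those directions $y$ for which $\Pi y$ is a singleton. His theorem does not say what happens in the other directions, nor at how many points such directions occur.

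We take up both questions. In §2 we determine all directional derivatives of $\Omega$ at points of $S$ for the Euclidean norm. For other norms we obtain necessary conditions, show that they need not be sufficient, and leave the exact description open. For strictly convex norms, we prove in §3 that neither of Shapiro's conditions on the cone can be improved at an individual point. In §4 we prove, for the same norms, that his necessary condition is nevertheless sufficient outside a set of codimension two.

**2. Description of the directional derivatives.** We use the following notion from [14]. In the terminology of [13] it amounts to geometric derivability.

DEFINITION 1. A closed cone $\mathcal C$ *approximates* $S$ at $x_0\in S$ if $d(s-x_0,\mathcal C)=o(\|s-x_0\|)$ for $s\in S$, $s\to x_0$, and $d(x_0+z,S)=o(\|z\|)$ for $z\in\mathcal C$, $z\to0$.

Directional derivatives are one-sided: $f'(x,y)=\lim_{t\to0^+}t^{-1}(f(x+ty)-f(x))$.

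THEOREM A (Shapiro [14, Theorems 1 and 2]). *An approximating cone $\mathcal C$ at $x_0\in S$ exists iff $\delta$ is directionally differentiable at $x_0$. In that case $\delta'(x_0,\cdot)=d(\cdot,\mathcal C)$, and for every selection $P_S$ and every $y$,*
$$d\big(P_S(x_0+ty),\,x_0+t\Pi y\big)=o(t),\qquad t\to0^+.$$

DEFINITION 2. The projection $\Omega$ is *directionally differentiable* at $x_0\in S$, with derivative $p$, if $P_S'(x_0,\cdot)=p$ for every selection $P_S$. Equivalently, for each $y$ the sets $t^{-1}(\Omega(x_0+ty)-x_0)$ shrink to $p(y)$ as $t\to0^+$.

Using all selections makes the derivative a property of the set. For $S=\mathcal C$, any positively homogeneous selection of $\Pi$, measurable or not, is its own derivative at $0$.

Our construction rests on a lemma about the Euclidean unit sphere $\Sigma\subset\mathbf R^n$, $n\ge2$. Let $\rho$ be the angular distance on $\Sigma$. For a nonempty compact $K\subset\Sigma$, let $A_K(y)$ be the set of points of $K$ nearest to $y\in\Sigma$. Distances and diameters not involving $\rho$ are Euclidean in the lemma.

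LEMMA 1. *Let $K\subset\Sigma$ be nonempty and compact, $g:\Sigma\to\mathbf R^n$ continuous, and $0<\varepsilon<1$. Put*
$$M=\{y\in\Sigma:\rho(y,K)\le\pi/2,\ \operatorname{diam}A_K(y)\ge\varepsilon\}.$$
*There is a compact set $K'$ with $K\subset K'\subset\{v\in\Sigma:\rho(v,K)\le\varepsilon\}$ such that*
$$|v-g(y)|\le d(g(y),A_K(y))+\varepsilon\qquad\text{for all }y\in M,\ v\in A_{K'}(y).\tag{2.1}$$

PROOF. We may assume $M\neq\emptyset$. Since $A_K$ has a closed graph, $M$ and $G=\{(y,u):y\in M,\ u\in A_K(y)\}$ are compact. On $M$ we have $\varepsilon/2\le\rho(y,K)\le\pi/2$. Put $B=1+\max|g|$. For $0<\lambda<\varepsilon/2$ and $(y,u)\in G$ define
$$w(y,u)=\lambda-\lambda^2|u-g(y)|/B\in[\lambda-\lambda^2,\lambda].$$
Let $q(y,u)$ be the point of the shortest arc from $u$ to $y$ at angle $w(y,u)$ from $u$. The map $q$ is continuous, so $K'=K\cup q(G)$ is compact. We claim that it satisfies (2.1) when $\lambda$ is small.

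Otherwise there is a sequence $\lambda\to0$, with corresponding points $y,v$ violating (2.1). We suppress the index. Choose $u\in A_K(y)$ nearest to $g(y)$ and put $w=w(y,u)$. Since $q(y,u)\in K'$,
$$\rho(y,v)\le\rho(y,K)-w.\tag{2.2}$$
Thus $v\notin K$, and $v=q(y',u')$ for some $(y',u')\in G$. With $w'=w(y',u')$ and $a=\rho(y,u')$ we get
$$\rho(y,K)\le a\le\rho(y,v)+w'\le\rho(y,K)+w'-w.$$
Hence $a-\rho(y,K)\to0$ and $w'\ge w$. The last inequality means that
$$|u'-g(y')|\le d(g(y),A_K(y)).\tag{2.3}$$

We show that $|y-y'|\to0$ along a subsequence. Let $e,e'$ be the unit tangent vectors at $u'$ pointing towards $y,y'$. By (2.2), $\rho(y,v)\le a-w$. Taking cosines gives
$$\cos a\cos w'+\langle e,e'\rangle\sin a\sin w'\ \ge\ \cos a\cos w+\sin a\sin w.$$
Here $w/\lambda\to1$, $w'/\lambda\to1$, and $\sin a$ is bounded away from zero. Therefore $\langle e,e'\rangle\to1$.

Pass to a subsequence along which $y,y',u'$ converge to $\bar y,\bar y',\bar u$. Then $\bar y,\bar y'\in M$ and $\bar u\in A_K(\bar y)\cap A_K(\bar y')$. Moreover, $\bar y$ and $\bar y'$ lie on one arc of length $\pi/2$ issuing from $\bar u$. If they are distinct, one of them, say $x$, lies strictly between $\bar u$ and the other, $x'$. For any $u''\in A_K(x)$,
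$$\rho(x',\bar u)\le\rho(x',u'')\le\rho(x',x)+\rho(x,u'')=\rho(x',\bar u).$$
Equality in the triangle inequality puts $u''$ on the continuation of the arc from $x'$ through $x$, so $u''=\bar u$. Then $A_K(x)$ is a singleton, contrary to $x\in M$. Thus $\bar y=\bar y'$.

Now $|v-u'|\le\lambda$ and $g(y)-g(y')\to0$. By (2.3), inequality (2.1) holds far along the subsequence, a contradiction. $\square$

A map $\mathbf R^n\to\mathbf R^n$ is of the *first Baire class* if it is a pointwise limit of continuous maps. By the Lebesgue–Hausdorff theorem, this holds iff preimages of open sets are $F_\sigma$ [7, §24]. The main result of the paper is the following.

THEOREM 1. *For a closed cone $\mathcal C$ and a map $p:\mathbf R^n\to\mathbf R^n$, consider the conditions:*

(a) *There is a closed set $S$, approximated by $\mathcal C$ at $0\in S$, whose projection $\Omega$ is directionally differentiable at $0$ with derivative $p$.*

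(b) *The map $p$ is positively homogeneous, is of the first Baire class, and satisfies $p(y)\in\Pi y$ for all $y$.*

*For every norm, (a) implies (b). For the Euclidean norm, (a) and (b) are equivalent.*

PROOF. Assume (a). Homogeneity is clear, and $p(y)\in\Pi y$ by Theorem A. Given an open set $U$, choose compact sets $Q_m\subset U$ whose interiors cover $U$. Then
$$p^{-1}(U)=\bigcup_{m,l}\ \bigcap_{k\ge l}\{y:k\,\Omega(y/k)\cap Q_m\ne\emptyset\}.$$
The sets in braces are closed because $\Omega$ has a closed graph. This proves (b).

Now let the norm be Euclidean and assume (b). If $\mathcal C$ is convex, take $S=\mathcal C$. Otherwise $n\ge2$ and $K=\mathcal C\cap\Sigma\ne\emptyset$. Choose continuous maps $p_k\to p$ pointwise, and put
$$g_k=p_k/\max\{|p_k|,1/k\}.$$
Then $g_k(y)\to p(y)/|p(y)|$ whenever $p(y)\ne0$. For $k\ge2$, let $K_k$ be the set given by Lemma 1 for $g=g_k$ and $\varepsilon=1/k$. Define the compact set
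$$S=\{0\}\cup\bigcup_{k\ge2}k^{-1}K_k.$$
If $s\in k^{-1}K_k$, then $d(s,\mathcal C)\le|s|/k$. If $z\in\mathcal C$ and $1/(k+1)<|z|\le1/k$, then $z/(k|z|)\in S$, and so $d(z,S)\le|z|/k$. Hence $\mathcal C$ approximates $S$ at $0$.

Fix $y\in\Sigma$ and points $s_t\in\Omega(ty)$. We must show that $s_t/t\to p(y)$. If $\Pi y$ is a singleton, this is Theorem A. Suppose it is not, and put $m=\max_{u\in K}\langle y,u\rangle$. The identity $|y-ru|^2=1-2r\langle y,u\rangle+r^2$ shows that $m>0$ and $\Pi y=mA_K(y)$. In particular, $p(y)=mu$ with $u\in A_K(y)$, and $\operatorname{diam}A_K(y)>0$.

By Theorem A, $|s_t|/t\to m$. For small $t$ we can therefore write $s_t=v_t/k$, where $v_t\in K_k$ and $k=k(t)\to\infty$. The point $s_t$ is nearest to $ty$ among the points of $k^{-1}K_k$, all of which have the same length. Thus $v_t$ maximizes $\langle y,\cdot\rangle$ on $K_k$, that is, $v_t\in A_{K_k}(y)$. For large $k$ we may apply (2.1), obtaining
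$$|v_t-g_k(y)|\le|u-g_k(y)|+1/k\to0.$$
Consequently $v_t\to u$ and $s_t/t\to mu=p(y)$. $\square$

If $\Omega$ is directionally differentiable at $x_0\in S$, then so is $\delta$, and an approximating cone exists. Theorem 1 therefore lists all derivatives that occur in the Euclidean case.

As an illustration, let $\mathcal C=\mathbf R_+e_1\cup\mathbf R_+e_2\subset\mathbf R^3$, so that $\Pi(1,1,\xi)=\{e_1,e_2\}$. A subset of $\mathbf R$ has the form $\{\xi:p(1,1,\xi)=e_1\}$ for a derivative $p$ iff it is both $F_\sigma$ and $G_\delta$. The Cantor set occurs, and the set of rationals does not.

The Euclidean assumption cannot be replaced by smoothness and strict convexity.

EXAMPLE 1. Let $\mathcal C$ be the union of the coordinate axes of $\mathbf R^3$. We construct smooth strictly convex norms, arbitrarily close to $|\cdot|$, for which (b) does not imply (a).

*The norm.* Let $\eta=\pi/(28m)$ with $m$ a large integer, and let $H_i=\{\varphi:\varphi_i=0\}$. For $\omega\in H_i\cap\Sigma$, let $\gamma(\omega)\in[0,\pi/4]$ be the angle between $\omega$ and the nearest axis. Let $\Phi_i$ consist of those $\omega\in H_i\cap\Sigma$ for which $\gamma(\omega)/\eta$ is an integer whose residue $\nu$ modulo $7$ is $2i-1$ or $2i$. For such $\omega$, let $\sigma(\omega)$ be $(-1)^\nu$ times the sign of the coordinate of largest modulus.

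Fix a smooth function $\chi$ equal to $1$ near $0$ and to $0$ on $[1/5,\infty)$. Put $h(0)=0$ and
$$h(\varphi)=|\varphi|+c\eta\sum_{i=1}^3\sum_{\omega\in\Phi_i}\sigma(\omega)\,\varphi_i\,\chi\big(\eta^{-1}\big|\varphi/|\varphi|-\omega\big|\big).$$
On $\Sigma$ the summands have disjoint supports, and the support belonging to $\omega\in\Phi_i$ misses the other two coordinate planes. The perturbation is even. On $\Sigma$ it is $O(c\eta^2)$, and its derivatives up to order two are $O(c)$, uniformly in $\eta$. Thus, for a small fixed $c>0$, $h$ is a smooth strictly convex norm. So is its dual norm, which we take as $\|\cdot\|$.

Let $y^i$ be the orthogonal projection of $y$ onto $H_i$. Since $h=|\cdot|$ on $H_i$, duality shows that the distance from $y$ to the $i$th axis is $|y^i|$. For $y^i\ne0$ the nearest point on that axis is
$$y-|y^i|\,\nabla h(y^i/|y^i|).\tag{2.4}$$
Let $p(y)$ be the element of $\Pi y$ of least Euclidean length, ties being resolved by the index of the axis. This map is positively homogeneous, and it is continuous on each of finitely many $F_\sigma$ sets covering $\mathbf R^3$. Hence it satisfies (b).

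*Directions with two nearest points.* Call $\omega\in\Phi_i$ *adapted* to $e=\pm e_i$ if $\sigma(\omega)e_i=-e$. Every point of the circle $H_i\cap\Sigma$ is within angle $7\eta$ of a vector adapted to $e$. For an adapted $\omega$, let $\omega_j$ be its coordinate of largest modulus, and put $R=1/|\omega_j|\ge1$ and $y=e+R\omega$.

Then $|y_i|=|y_j|=1$ and the third coordinate has smaller modulus, so $d(y,\mathcal C)=R$. We have $\nabla h(\omega)=\omega-c\eta e$. The vector $\psi=y^j/R\in H_j$ satisfies $\gamma(\psi)=\gamma(\omega)$. Hence it lies outside all the supports, and $\nabla h(\psi)=\psi$. By (2.4),
$$\Pi y=\{z,z'\},\qquad z=(1+Rc\eta)e,\qquad z'=y_je_j=p(y).$$
Only finitely many vectors $y$ arise in this way, so the estimates below are uniform in $y$.

*The contradiction.* Suppose that $S$ is as in (a). Put $\mu(s)=\max_k|s_k|$ and
$$T(r)=\sup\{d(s,\mathcal C):s\in S,\ \mu(s)\le r\}=o(r).$$
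Set $\kappa=\cos8\eta$ and $\theta=(1+c\eta/2)^{-1}$. For small $\eta$ we have $\theta<\kappa$.

Let $s\in S\setminus\{0\}$ be close to $0$. Write $s=\mu(s)e+v$ with $e=\pm e_i$ and $v\in H_i$, so that $|v|=d(s,\mathcal C)=o(\mu(s))$. Choose $\omega$ adapted to $e$ with $\langle\omega,v\rangle\ge|v|\cos7\eta$, and take $y,z,z'$ as above. With $t=\mu(s)/(1+Rc\eta)$ we have $s=tz+v$. The gradient of $\|\cdot\|$ at $y-z=R\nabla h(\omega)$ is $\omega$, whence
$$\|ty-s\|=tR-\langle\omega,v\rangle+o(|v|)\le tR-\kappa\,d(s,\mathcal C).$$
On the other hand, every $s'\in\Omega(ty)$ has the form $tz'+o(t)$. Thus $s\notin\Omega(ty)$ and $\mu(s')\le\theta\mu(s)$. It follows that
$$\|ty-s\|>\|ty-s'\|\ge tR-d(s',\mathcal C)\ge tR-T(\theta\mu(s)).$$
Combining the two estimates gives
$$\kappa\,d(s,\mathcal C)<T(\theta\mu(s)).\tag{2.5}$$
For small $r$ this yields $\kappa T(r)\le T(\theta r)$. Hence $T(r)\le\kappa^{-k}T(\theta^kr)\to0$ as $k\to\infty$, so $T$ vanishes near $0$. This contradicts (2.5), since $0$ is not isolated in $S$.

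**3. Sets with a prescribed approximating cone.** For a general strictly convex norm one can still realize the two extreme types of behavior allowed by Theorem A. Note that Theorem 1 and part (i) below produce selections of $\Pi$ of the first Baire class. The existence of such selections is known in much greater generality [6], and the use of least preimages in the proof is a standard device of selection theory.

THEOREM 2. *Let the norm be strictly convex and let $\mathcal C$ be a closed cone. There are closed sets $S_1,S_2$, both approximated at $0$ by $\mathcal C$, such that:*

(i) *the projection onto $S_1$ is directionally differentiable at $0$;*

(ii) *for every selection $P_{S_2}$ and every $y$, the set of cluster points of $t^{-1}P_{S_2}(ty)$ as $t\to0^+$ is all of $\Pi y$.*

PROOF. We may assume that $K=\{u\in\mathcal C:\|u\|=1\}$ is nonempty. Given a lower semicontinuous function $\tau:K\times(0,\frac12]\to[0,1]$, put $w(0)=0$ and $w(ru)=r^{2+\tau(u,r)}$. Define
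$$S=\bigcup\{\bar B(z,w(z)):z\in\mathcal C,\ \|z\|\le\tfrac12\},$$
where $\bar B$ denotes a closed ball. This set is closed because $w$ is upper semicontinuous. It contains $\mathcal C\cap\bar B(0,\frac12)$, and $s\in\bar B(z,w(z))$ implies $\|s-z\|\le\|z\|^2\le4\|s\|^2$. Hence $\mathcal C$ approximates $S$ at $0$.

By Theorem A we need only consider $y$ for which $\Pi y$ is not a singleton. By strict convexity, $\Pi y$ meets each closed ray of $\mathcal C$ at most once. So $0\notin\Pi y$, and a point of $\Pi y$ is determined by its direction.

Fix $z_*\in\Pi y$, with direction $u_*\in K$. Suppose that $t_j\to0^+$, $s_j\in\Omega(t_jy)$ and $s_j/t_j\to\bar z$. Then $\bar z\in\Pi y$; let $\bar u$ be its direction. Choose $z_j\in\mathcal C$ with $s_j\in\bar B(z_j,w(z_j))$. Then $z_j/t_j\to\bar z$, so $z_j=r_ju_j$ with $u_j\in K$, $u_j\to\bar u$ and $\log r_j=\log t_j+O(1)$. For large $j$,
$$t_jd(y,\mathcal C)-w(z_j)\le\|t_jy-s_j\|\le t_jd(y,\mathcal C)-w(t_jz_*).$$
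Hence $w(z_j)\ge w(t_jz_*)$. Taking logarithms and dividing by $\log t_j<0$, we find
$$\tau(u_j,r_j)\le\tau(u_*,t_j\|z_*\|)+o(1).\tag{3.1}$$

For (i), let $f$ map the Cantor set continuously onto $K$, and take $\tau(u,r)=\min f^{-1}(u)$. As a function of $u$, this is lower semicontinuous and injective. Choose $z_*\in\Pi y$ whose direction minimizes it. Then (3.1) forces $\bar u=u_*$. Thus $z_*$ is the only cluster point of the bounded sets $t^{-1}\Omega(ty)$, which proves (i).

For (ii), let $(a_k)$ be a sequence in $K$ clustering at every point of $K$. Put
$$\tau(u,r)=\tfrac12\|u-a_k\|\quad\text{for }2^{-(k+1)^2}<r<2^{-k^2},\qquad \tau(u,2^{-k^2})=0.$$
Given any $z_*\in\Pi y$, choose $k_j\to\infty$ with $a_{k_j}\to u_*$, and let $t_j=2^{-k_j^2-k_j}$. Along any subsequence on which $s_j/t_j$ converges, both $r_j$ and $t_j\|z_*\|$ eventually lie in the $k_j$th interval. Then (3.1) reads $\|u_j-a_{k_j}\|\le\|u_*-a_{k_j}\|+o(1)$, so $\bar u=u_*$. Hence $s_j/t_j\to z_*$. $\square$

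COROLLARY 1. *Let the norm be strictly convex. Every set approximated by $\mathcal C$ at $0$ admits a selection that is directionally differentiable at $0$ iff $\Pi$ is single-valued. On the other hand, no closed cone rules out directional differentiability of $\Omega$.*

For the Euclidean norm, $\Pi$ is single-valued iff $\mathcal C$ is convex, by the Bunt–Motzkin theorem [3, Chapter 12].

**4. The set of exceptional points.** We now show that, for a strictly convex norm, the oscillation in Theorem 2(ii) can occur only at few points of a given set. The argument works in a Banach space $X$ with $\dim X\ge2$, and we present it there.

Let $S\subset X$ be nonempty and closed. We say that a closed cone $\mathcal C$ approximates $S$ at $x\in S$ if $\delta'(x,\cdot)$ exists and equals $d(\cdot,\mathcal C)$. In $\mathbf R^n$ this agrees with Definition 1, by Theorem A.

Since nearest points may not exist, we consider *near projections*: maps $P:X\to S$ with $\|x-Px\|\le\delta(x)+\delta(x)^2$. These always exist, and they include all selections of $\Omega$. Such a map is *Hadamard directionally differentiable* at $x$ if, for every $y$, the quotient $t^{-1}(P(x+ty')-Px)$ converges as $t\to0^+$ and $y'\to y$.

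The norm is *locally uniformly convex* if $\|a_j\|\to\|a\|$ and $\|a_j+a\|\to2\|a\|$ imply $a_j\to a$. Uniformly convex norms and strictly convex norms on $\mathbf R^n$ have this property. A *Lipschitz surface of codimension two* is a set $\{w+f(w):w\in W\}$, where $X=V\oplus W$, $\dim V=2$, $W$ is closed, and $f:W\to V$ is Lipschitz.

The covering argument below adapts a known method. It was used for directional derivatives by Nekvinda and Zajíček [10] and Zajíček [17], and for unique blow-ups of functions and measures on $\mathbf R^n$ by Del Nin [1] and De Masi [2]. The use of local uniform convexity is in the spirit of Fitzpatrick [4].

THEOREM 3. *Let $X$ be separable, and let $E$ be the set of points of $S$ at which the approximating cone exists and is not convex. Then $E$ is covered by countably many Lipschitz surfaces of codimension two.*

*If, in addition, $X$ is reflexive and its norm is locally uniformly convex, then at every $x\in S\setminus E$ the following are equivalent:*

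(a) *An approximating cone $\mathcal C$ exists at $x$.*

(b) *Some near projection is directionally differentiable at $x$.*

(c) *Every near projection is Hadamard directionally differentiable at $x$.*

*In this case the derivative is the metric projection onto $\mathcal C$.*

PROOF. Fix a countable dense set $D\subset X$. For $x\in E$ with cone $\mathcal C$, put $g_x=d(\cdot,\mathcal C)$ and
$$L=\{v:g_x(a+v)=g_x(a)\text{ for all }a\in X\}.$$
This is a closed additive group invariant under positive dilations, hence a closed subspace. Also $\mathcal C+L=\mathcal C$. Closed cones in a line are convex and $\mathcal C$ is not, so $L$ has codimension at least two. Therefore two vectors of $D$ span a plane $V$ with $V\cap L=\{0\}$.

Let $\Sigma_V$ be the unit circle of $V$. By its compactness, there are a finite set $F\subset D$ and a rational $\varepsilon>0$ such that
$$\max_{a\in F}|g_x(a+v)-g_x(a)|>5\varepsilon\qquad(v\in\Sigma_V).\tag{4.1}$$
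Choose rationals $c_a$, $a\in F$, with $|g_x(a)-c_a|\le\varepsilon$. The functions $b\mapsto\delta(x+tb)/t$ are $1$-Lipschitz, so they converge to $g_x$ uniformly on compact sets. Hence, for some integer $m$,
$$|\delta(x+tb)/t-g_x(b)|\le\varepsilon\qquad\big(0<t\le1/m,\ b\in F\cup(F+\Sigma_V)\big).\tag{4.2}$$
There are only countably many choices of $(V,F,\varepsilon,(c_a),m)$. It suffices to cover a set $E_0\subset E$ on which this choice is constant.

Suppose that $x,x'\in E_0$ and $x'-x=t(v+e)$, where $0<t\le1/m$, $v\in\Sigma_V$ and $\|e\|\le\varepsilon$. For $a\in F$, the points $x'+ta$ and $x+t(a+v)$ are at most $t\varepsilon$ apart. Applying (4.2) at $x$ and at $x'$ gives $|g_x(a+v)-g_{x'}(a)|\le3\varepsilon$. Since $|g_{x'}(a)-g_x(a)|\le2\varepsilon$, this contradicts (4.1).

Write $X=V\oplus W$ with $W$ closed, and let $\pi_V,\pi_W$ be the associated projections. Split $E_0$ into countably many pieces whose images under $\pi_V$ have diameter at most $1/m$. By the preceding paragraph, any two points of one piece satisfy
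$$\|\pi_V(x'-x)\|\le\varepsilon^{-1}\|\pi_W(x'-x)\|.$$
Each piece is thus the graph of a Lipschitz map from a subset of $W$ into $V$. Extending this map coordinatewise to $W$ proves the first assertion.

We turn to the equivalence. Clearly (c) implies (b). Assume (b) and let $p=P'(x,\cdot)$. Since $Px=x$, the definition of a near projection gives $\delta'(x,y)=\|y-p(y)\|$. This function of $y$ is $1$-Lipschitz and positively homogeneous, so its zero set $\mathcal C$ is a closed cone. Since $\delta(x+tp(y))\le\|x+tp(y)-P(x+ty)\|=o(t)$, we have $p(y)\in\mathcal C$. Hence
$$d(y,\mathcal C)\le\|y-p(y)\|=\delta'(x,y)\le d(y,\mathcal C),$$
which is (a).

Assume (a). As $x\notin E$, the cone is convex, and each $y$ has a unique nearest point $z\in\mathcal C$. Put $r=\|y-z\|$. Let $P$ be a near projection, let $t_j\to0^+$ and $y_j\to y$, and set $z_j=t_j^{-1}(P(x+t_jy_j)-x)$. Then $\|y-z_j\|\to\delta'(x,y)=r$.

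Put $b=2y-z$. For $c\in\mathcal C$, convexity gives $\|b-c\|=2\|y-(z+c)/2\|\ge2r$. Consequently
$$\|(y-z_j)+(y-z)\|=\|b-z_j\|\ge\delta(x+t_jb)/t_j\to d(b,\mathcal C)\ge2r.$$
Together with the triangle inequality, this shows that the left side tends to $2r$. Local uniform convexity now gives $z_j\to z$, which proves (c) and identifies the derivative. $\square$

COROLLARY 2. *Let $S\subset\mathbf R^n$, $n\ge2$, be closed, and let the norm be strictly convex. At all points of $S$ outside a set of Hausdorff dimension at most $n-2$, the projection $\Omega$ is directionally differentiable iff the approximating cone exists. For $n=2$ the exceptional set is at most countable.*

The dimension $n-2$ is attained. Take the set $S_2$ of Theorem 2 for a nonconvex cone in the Euclidean plane, and form the Euclidean product $S_2\times\mathbf R^{n-2}$. At every point of $\{0\}\times\mathbf R^{n-2}$ the approximating cone exists, but no selection is directionally differentiable.

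Finally, strict convexity cannot be omitted from Corollary 2.

EXAMPLE 2. Give $\mathbf R^2$ the maximum norm and let
$$S=(\mathbf R\times\{0\})\cup\bigcup_{k\ge1}\big(2^{-k}\mathbf Z\times\{8^{-k}\}\big).$$
For $\xi\in\mathbf R$ put $d_k=d(\xi,2^{-k}\mathbf Z)$. Almost every $\xi$ has the following two properties.

- By the Borel–Cantelli lemma, $d_k\ge4^{-k}$ for all large $k$.
- The block $100$ recurs in the binary expansion of $\xi$, so $d_{k-1}\ge3d_k$ for infinitely many $k$.

The first property shows that the horizontal axis approximates $S$ at $(\xi,0)$. Take a large $k$ as in the second, and let $\frac32d_k\le t\le\frac52d_k$. The point of the $k$th row at horizontal distance $d_k$ from $\xi$ is at distance $t-8^{-k}$ from $(\xi,t)$. The axis and the lower rows are farther away vertically. All remaining points of $S$ are at horizontal distance at least $d_{k-1}>t$. So this point is the unique nearest point.

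The first coordinate of the difference quotient in the direction $(0,1)$ therefore has modulus $2/3$ at $t=\frac32d_k$ and $2/5$ at $t=\frac52d_k$. Thus, at almost every point of the axis, the approximating cone exists and no selection is directionally differentiable.
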